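\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\last}{last}

\title{Generalized Iterative Scaling with Inexact and Inconsistent Affine Constraints: A Uniform Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information projection onto an intersection of affine sets can be computed by treating one set at a time, either with an exact projection or with a single step of generalized iterative scaling (GIS).
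Von Lindheim and Steidl proved convergence of this method in cyclic order for exact and consistent data.
We prove an error bound that needs none of these three assumptions.
The sets may be visited in any order, and every step may use a different right hand side.
If these right hand sides are within $\eta$ of a consistent system, then the $\ell^1$ error of the last iterate after $N$ sweeps is at most a constant times $\eta$, plus a term of order $N^{-1/2}$.
The constant depends on the constraint matrices alone.
In particular, it is independent of the regularization parameter in optimal transport (OT) and stays bounded as the solution approaches the boundary of the simplex.
It follows that errors tending to zero, however slowly, preserve convergence as long as they do not erase an entry of the solution.
For inconsistent constraints, the residual is asymptotically within a constant factor of the smallest possible one.
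The proof constructs a modification of the Kullback--Leibler divergence that no perturbed step can increase.
We apply the bound to martingale OT without convex order and to marginals estimated from samples.
\end{abstract}

\section{Introduction}

Entropic regularization turns many problems of optimal transport (OT) into an information projection
\begin{equation}\label{eq:problem}
p^*=\operatorname*{argmin}_{p\in\C^1\cap\dots\cap\C^n}\KL(p,q),\qquad \C^k=\{p\in\Delta_M:A^kp=b^k\},
\end{equation}
of a Gibbs kernel $q$.
Cyclic projections onto the sets $\C^k$ converge to $p^*$ \cite{C75}.
So does RBI-SMART \cite{B98}, which uses one step of generalized iterative scaling (GIS) \cite{DR72} for each set.
The main theorem of von Lindheim and Steidl \cite[Thm.~3.1]{LS23} states that the two kinds of steps can be mixed.

These results need a point that satisfies all constraints exactly.
Such a point is easily lost.
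For example, sampling or discretizing two measures can destroy their convex order, and then the martingale OT problem has no feasible plan.
Errors also enter when a projection is computed by a truncated inner loop.
In both situations $\KL(p^*,\cdot)$ need no longer decrease along the iterates, and it can even tend to infinity, see Remark~\ref{rem:sharp}.

Here we extend \cite[Thm.~3.1]{LS23} to this setting without changing the steps.
Let the sets be visited in any order, and let each step use a right hand side with $\ell^1$ error at most $\eta$.
Theorem~\ref{thm:main} shows that after $N$ sweeps through all sets, each of arbitrary length,
\begin{equation}\label{eq:intro}
\|p^{(t)}-p^*\|_1\le\Gamma\Big(\eta+\sqrt{\frac{\KL(p^*,q)+\eta}{N}}\Big),
\end{equation}
where $\Gamma$ depends only on $A^1,\dots,A^n$.
The perturbed constraints may be inconsistent, the errors need not be small or summable, and $p^*$ may have zero entries.
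The linear dependence on $\eta$ is optimal.
If $\eta$ is small compared to the positive entries of $p^*$, then after an initial phase the second term improves to the optimal order $1/N$.
The theorem of \cite{LS23} is the qualitative statement for $\eta=0$ and cyclic order.

For exact data, convergence of Bregman projections in arbitrary order is studied in \cite{BB97}, and linear rates in \cite{KS21}.
Peyr\'e \cite{P26} obtains a dual rate $O(1/N)$ for exact cyclic projections with bounded dual iterates, and Wang \cite{W26} proves the sharp $\ell^1$ rate $O(1/N)$ for the Sinkhorn algorithm, including boundary solutions.
For perturbed data, the closest result known to us is due to Deligiannidis, De Bortoli and Doucet \cite{DDD21}.
They compare two Sinkhorn sequences with different fixed marginals, uniformly in time and in the Wasserstein distance.
Their result holds on compact spaces, but it concerns two consistent marginals, and its constant is exponential in the inverse regularization parameter.
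For two inconsistent marginals, the limit points are described in \cite{BV22}.
General inconsistent systems have been approached by modifying the algorithm \cite{B97,K23}.
We do not know of an earlier bound of the type \eqref{eq:intro} for general affine constraints.

The Euclidean counterparts of our question are the perceptron cycling theorem \cite{BL70} and the boundedness of products of affine projections \cite{ADW84,M96}, recently extended in \cite{BT25,RC26}.
There the metric is fixed.
The local metric of $\KL$, in contrast, has the weights $1/p_j$, whose ratios are unbounded.
We handle this by a Lyapunov function that is an envelope of affine functions of $\log p$, with slopes placed exactly on all nearby hyperplanes of an arrangement.
Barriers adapted to an arrangement are an idea from reaction network theory, see \cite{Cr19} and, for recent progress on invariant sets there, \cite{O26}.
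We use no result from that theory.

Section~\ref{sec:prelim} collects notation and one classical fact.
In Section~\ref{sec:main}, we define the perturbed iteration, construct the Lyapunov function and prove the error bound.
Section~\ref{sec:appl} contains two applications to OT, and Section~\ref{sec:concl} lists limitations and open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

We write $\Delta_M$ for the probability simplex in $\R^M$, $e_1,\dots,e_M$ for the unit vectors, and $x_+=\max\{x,0\}$.
The product $\odot$ and the functions $\exp$, $\log$ and $\sgn$ act entrywise.
The relation $x\ll p$ means that $p_j=0$ implies $x_j=0$.
For $x,p\in\R^M_{\ge0}$, let
\[
\KL(x,p)=\sum_j\kl(x_j,p_j),\qquad \kl(x,p)=x\log\frac xp-x+p,
\]
with $\kl(0,p)=p$ and $\kl(x,0)=\infty$ for $x>0$.
For scalars $x,p>0$ and $d\ge-x$, we have
\begin{equation}\label{eq:taylor}
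\kl(x+d,p)-\kl(x,p)=d\log\frac xp+\kl(x+d,x)\le d\log\frac xp+\frac{d^2}{x}.
\end{equation}

\subsection{Information Projections and GIS}

All constraint matrices $A\in\R^{m\times M}$ are nonnegative, have column sums one and have no zero row.
All right hand sides $\beta$ lie in $\Delta_m$.
Every nonempty set cut out of $\Delta_M$ by affine equations has a description $\C(A,\beta)=\{x\in\Delta_M:Ax=\beta\}$ of this form \cite[Sec.~3.2]{LS23}.
Note that $\|Ax\|_1\le\|x\|_1$ and that the row space of $A$ contains the constant vectors.

We consider two kinds of steps from $p\in\R^M_{\ge0}$ to a new point $p'$.
The \emph{projection step} takes the minimizer $p'$ of $\KL(\cdot,p)$ on $\C(A,\beta)$.
It is defined if some $x\in\C(A,\beta)$ satisfies $x\ll p$.
By \cite[Thms.~3.1 and~3.2]{CS04}, applied on the support of $p$, every such $x$ satisfies $x\ll p'$, and
\begin{equation}\label{eq:csiszar}
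\C(A,\beta)\cap\overline{\{p\odot\exp(A^\T\lambda):\lambda\in\R^m\}}=\{p'\}.
\end{equation}
The \emph{GIS step} is defined if $\beta\ll Ap$.
It keeps the zero entries of $p$ and replaces the others by
\begin{equation}\label{eq:gis}
p'_j=p_j\prod_{i:A_{ij}>0}\Big(\frac{\beta_i}{(Ap)_i}\Big)^{A_{ij}}.
\end{equation}
Both steps give $\|p'\|_1\le1$, the second one by the inequality of arithmetic and geometric means.
Neither is affected by multiplying $p$ with a positive constant.

\section{Information Projection with Perturbed Constraints}\label{sec:main}

Fix matrices $A^k\in\R^{m_k\times M}$ with row spaces $U_k$, $k=1,\dots,n$.
Let $q>0$, where we may assume $q\in\Delta_M$.
Let $b^1,\dots,b^n$ be any right hand sides for which \eqref{eq:problem} is feasible, and let $p^*$ be its solution.
The $b^k$ serve only as a reference and need not be known to the algorithm.

\subsection{The Perturbed Iteration}

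A \emph{run} starts at $p^{(0)}=q$.
At each time $t\ge1$, an index $k_t\in\{1,\dots,n\}$ and data $\beta^{(t)}\in\Delta_{m_{k_t}}$ are chosen, and $p^{(t)}$ arises from $p^{(t-1)}$ by a projection step or a GIS step for $(A^{k_t},\beta^{(t)})$.
The only requirement is that the step is defined.
We denote the data error and the residual by
\[
\eta_t=\|\beta^{(t)}-b^{k_t}\|_1,\qquad \rho_t=\|A^{k_t}p^{(t-1)}-\beta^{(t)}\|_1.
\]
A \emph{sweep} is a time interval $(s,t]$ in which every index occurs at least once.

For exact data $\beta^{(t)}=b^{k_t}$, induction shows that $p^*\ll p^{(t)}$ and that all steps are defined.
Hence \cite[Alg.~1]{LS23} produces a run.
Inexact projections are included as well.
Indeed, by \eqref{eq:csiszar}, any $p'=p\odot\exp(u)\in\Delta_M$ with $u\in U_k$ is the exact projection for the data $A^kp'$, so that $\eta_t$ is the residual at which an inner solver was stopped.

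We call a run \emph{positive} if all its iterates are positive.
In that case, $\beta^{(t)}>0$ and $\log p^{(t)}-\log p^{(t-1)}\in U_{k_t}$ for all $t$.

\begin{lemma}\label{lem:positive}
The iterates and data of any finite run are limits of those of positive runs with the same $q$ and the same indices.
\end{lemma}
\begin{proof}
We use induction on the length.
Let the last step lead from $p$ to $p'$ with $(A,\beta)$, and let $x>0$ approximate $p$.

For a GIS step, put $\lambda_i=\log(\beta_i/(Ap)_i)$ if $\beta_i>0$ and $\lambda_i=-r$ otherwise, and let $Z=\sum_ie^{\lambda_i}(Ax)_i$.
The GIS step from $x$ with the data $\exp(\lambda)\odot Ax/Z$ leads to $x\odot\exp(A^\T\lambda)/Z$.

For a projection step, \eqref{eq:csiszar} gives vectors $u_r$ in the row space of $A$ with $p\odot\exp(u_r)\to p'$.
The normalization $x'$ of $x\odot\exp(u_r)$ is the projection of $x$ for the data $Ax'$.

In both cases, the new data and the new iterate tend to $\beta$ and $p'$ if we let first $x\to p$ and then $r\to\infty$.
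A diagonal sequence gives the claim.
\end{proof}

The next lemma is a nonlinear form of the uniform boundedness of weighted projections \cite{S89}.

\begin{lemma}\label{lem:sign}
There is $\kappa\ge1$, depending only on the matrices, with the following properties.
\begin{enumerate}[(i)]
\item If $\emptyset\ne\mathcal K\subset\{1,\dots,n\}$, $x>0$, and $y$ lies in the closure of $\{x\odot\exp(u):u\in\sum_{k\in\mathcal K}U_k\}$, then $\|y-x\|_1\le\kappa\max_{k\in\mathcal K}\|A^k(y-x)\|_1$.
\item Every positive run satisfies $\|p^{(t)}-p^{(t-1)}\|_1\le\kappa\rho_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each of the finitely many sign vectors that occur in $\sum_{k\in\mathcal K}U_k$, fix a representative $\tilde u=\sum_{k\in\mathcal K}(A^k)^\T\lambda^k$ whose nonzero entries have modulus at least one.
If $y=x\odot\exp(u)$, then $\sgn(y-x)=\sgn(u)$.
The corresponding representative gives
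\[
\|y-x\|_1\le\ip{\tilde u}{y-x}\le\sum_{k\in\mathcal K}\|\lambda^k\|_\infty\|A^k(y-x)\|_1.
\]
Taking the largest constant and passing to the closure proves (i).

(ii) For projection steps, this follows from (i).
For a GIS step, let $\alpha_0$ be the smallest positive entry of $A$.
The product in \eqref{eq:gis} is a weighted geometric mean, so that
\[
|p'_j-p_j|\le p_j\max_{i:A_{ij}>0}\Big|\frac{\beta_i}{(Ap)_i}-1\Big|\le\frac1{\alpha_0}\sum_iA_{ij}p_j\Big|\frac{\beta_i}{(Ap)_i}-1\Big|.
\]
Summing over $j$ yields $\|p'-p\|_1\le\|\beta-Ap\|_1/\alpha_0$.
\end{proof}

As a consequence, a sweep with small residuals ends near $p^*$, no matter how long it is.

\begin{lemma}\label{lem:sweep}
There is $L$, depending only on the matrices, such that every sweep $(s,t]$ of a positive run satisfies
\[
\|p^{(t)}-p^*\|_1\le L\delta,\qquad\delta=\max_{s<r\le t}(\rho_r+\eta_r).
\]
\end{lemma}
\begin{proof}
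Put $L_0=0$ and $L_i=\kappa(2L_{i-1}+\kappa+2)$.
We show by induction that $\|p^{(t)}-p^{(s)}\|_1\le L_i\delta$ for every interval $(s,t]$ in which at most $i$ different indices occur.
For $i=0$, the interval is empty.
Otherwise, let $k$ be an occurring index, with first occurrence at time $r$ and last occurrence at time $r'$.
The intervals $(s,r-1]$ and $(r',t]$ avoid $k$.
The induction hypothesis and Lemma~\ref{lem:sign}(ii) give
\begin{align*}
\|A^kp^{(s)}-b^k\|_1&\le\|p^{(s)}-p^{(r-1)}\|_1+\rho_r+\eta_r\le(L_{i-1}+1)\delta,\\
\|A^kp^{(t)}-b^k\|_1&\le\|p^{(t)}-p^{(r'-1)}\|_1+\rho_{r'}+\eta_{r'}\le(L_{i-1}+\kappa+1)\delta.
\end{align*}
Now Lemma~\ref{lem:sign}(i), applied to $p^{(s)}$ and $p^{(t)}$, completes the induction.

In a sweep, the second estimate holds for all $k$ with $i=n$.
By \eqref{eq:csiszar} for the stacked system, Lemma~\ref{lem:sign}(i) applies to $x=p^{(t)}$ and $y=p^*$.
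This gives the claim with $L=L_n$.
\end{proof}

\subsection{A Lyapunov Function That Tolerates Errors}

As a function of $\log p$, the divergence $\KL(p^*,p)$ is convex with gradient $p-p^*$.
It does not increase in a direction $g$ with $\ip g{p-p^*}\le0$.
With perturbed data, we only know that $\ip g{p-p^*}\le\eta$.
The following proposition, which is the main step of this paper, removes this defect for finitely many directions at once.

\begin{proposition}\label{prop:lyap}
For every finite set $G\subset[-1,1]^M$, there is $K\ge1$ with the following property.
For all $p^*\in\R^M_{\ge0}$ and $\eta>0$, there are maps $\Psi\colon\R^M_{>0}\to\R$ and $v\colon\R^M_{>0}\to\R^M$ such that, for all $p,x>0$,
\begin{enumerate}[(i)]
\item $0\le\Psi(p)\le2\KL(p^*,p)+K\eta$,
\item $\Psi(x)\ge\Psi(p)+\ip{v(p)}{\log x-\log p}$,
\item $\|v(p)-(p-p^*)\|_1\le K\eta$,
\item $\ip g{v(p)}\le0$ for every $g\in G$ with $\ip g{p-p^*}\le\eta$.
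\end{enumerate}
\end{proposition}

We may assume that $0\notin G$ and $e_1,\dots,e_M\in G$.
We first close $G$ under Gaussian elimination.
Let $\sigma$ be an ordering of the coordinates.
Whenever $\sigma$ is fixed, we number the coordinates according to it.
For $h\ne0$, let $\last(h)$ be the position of its last nonzero entry.
To \emph{normalize} $h$ means to divide it by this entry.
Let $H_\sigma$ be the smallest set that contains the normalized elements of $G$ and, for any two of its elements $h\ne h'$ with $\last(h)=\last(h')$, the normalization of $h-h'$.
This operation decreases $\last$, so downward induction on $\last$ shows that $H_\sigma$ is finite.
Put $H=\bigcup_\sigma H_\sigma$.
Choose $a\ge2$ such that $\|h\|_1\le a$ on $H$ and all divisors in these normalizations have modulus at least $1/a$.

We begin with tolerance one and a center that lies either on or far from each hyperplane $h^\perp$.

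\begin{lemma}\label{lem:core}
There is $K_0\ge1$, depending only on $G$, with the following property.
Let $\hat p\in\R^M_{\ge0}$ satisfy
\begin{equation}\label{eq:separated}
\ip h{\hat p}=0\quad\text{or}\quad|\ip h{\hat p}|>K_0\qquad\text{for every }h\in H.
\end{equation}
Then there is a function $\Phi$ on $\R^M_{>0}$ with $0\le\Phi-\KL(\hat p,\cdot)\le K_0$ such that every $p>0$ admits a point $z$ with $\|z-p\|_1\le K_0$ and
\begin{align}
&\Phi(x)\ge\Phi(p)+\ip{z-\hat p}{\log x-\log p}&&\text{for all }x>0,\label{eq:subgrad}\\
&\ip g{z-\hat p}\le0&&\text{for all }g\in G\text{ with }\ip g{p-\hat p}\le1.\label{eq:signs}
\end{align}
\end{lemma}
\begin{proof}
We obtain $z$ by minimizing $\KL(z,p)$ minus rewards for zero entries of $z$ and for exact relations $\ip h{z-\hat p}=0$.
Define
\[
S=21M^2a^{2M},\quad Q=5MS,\quad E_0=0,\quad T_l=Q^{2^{M+1}}(E_l+2)^2,\quad E_{l+1}=E_l+2+T_l,
\]
and $K_0=T_M$.
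For integers $0\le l\le M$ and $0\le\nu<2^M$, put $R_{l,\nu}=(E_l+2)Q^\nu$.
Then
\begin{equation}\label{eq:radii}
R_{l,\nu}\ge2,\qquad Q^2R_{l,\nu}^2\le T_l\le K_0.
\end{equation}

A \emph{label} $(\sigma,l,z,w)$ consists of an ordering $\sigma$, an integer $0\le l\le M$, a vector $z$ with $z_1=\dots=z_l=0$ and $z_{l+1},\dots,z_M>0$, and weights $0<w_{l+1}\le\dots\le w_M$.
For a label, set
\begin{gather*}
I(z)=\{m>l:\ \ip h{z-\hat p}=0\text{ for some }h\in H_\sigma\text{ with }\last(h)=m\},\\
\nu_m(z)=\sum_{i\in I(z),\,i\le m}2^{M-i},\qquad B(z)=\sum_{m>l}\frac{R_{l,\nu_m(z)}^2}{w_m}.
\end{gather*}
For fixed $\sigma,l,w$, every term of $B$ is nondecreasing in the set $I(z)$.
The cost of the label at $p$ is
\[
J_p(\sigma,l,z,w)=\KL(z,p)+\sum_{m>l}\Big|\log\frac{z_m}{w_m}\Big|-\min\{1,B(z)\}-E_l,
\]
and we define $\Phi(p)=\KL(\hat p,p)-\inf J_p$, where the infimum is over all labels.

For any set $Z'$ of coordinates, there is a label with $z=0$ on $Z'$ and $z=w=p$ elsewhere.
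Therefore
\begin{equation}\label{eq:compare}
\inf J_p\le\sum_{j\in Z'}p_j-E_{|Z'|}.
\end{equation}
In particular, $-1-E_M\le\inf J_p\le0$, which gives the bounds on $\Phi$.

\emph{Step 1: A minimizing label exists.}
Consider a label with $J_p\le\inf J_p+1$, and let $Z=\{1,\dots,l\}$.
Its cost is at least $\sum_{j\in Z}p_j+X-1-E_l$, where
\[
X=\sum_{m>l}\Big(\kl(z_m,p_m)+\Big|\log\frac{z_m}{w_m}\Big|\Big)\ge0.
\]
Using \eqref{eq:compare} with $Z'=Z$, $Z'=\emptyset$ and $Z'=Z\cup\{m\}$, we obtain
\begin{equation}\label{eq:light}
X\le2,\qquad\sum_{j\le l}p_j\le E_l+2,\qquad p_m\ge T_l\quad(m>l).
\end{equation}
Since $p_m\ge T_l\ge16$, both $\kl(p_m/2,p_m)$ and $\kl(2p_m,p_m)$ exceed $2$.
Together with $e^2<8$, this gives
\begin{equation}\label{eq:comparable}
p_m/2\le z_m\le2p_m,\qquad z_m/8\le w_m\le8z_m\qquad(m>l).
\end{equation}
For fixed $\sigma$ and $l$, the labels satisfying \eqref{eq:comparable} form a compact set.
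On it, $J_p$ is lower semicontinuous, because $I(z')\subset I(z)$ for all $z'$ near $z$.
Hence the infimum is attained.

From now on, $(\sigma,l,z,w)$ is a minimizing label at $p$.
Using this label in the definition of $\Phi(x)$ gives \eqref{eq:subgrad}, since $\KL(\hat p,x)-\KL(z,x)$ equals $\ip{z-\hat p}{\log x}$ up to a constant.

Put $R=R_{l,\nu_M(z)}$ and $y_m=\log(z_m/p_m)$ for $m>l$.
Let $d\in\R^M$ vanish on $Z$ and satisfy $\|d\|_\infty\le SR$.
By \eqref{eq:radii}, \eqref{eq:light} and \eqref{eq:comparable}, we have $z_m\ge Q^2R\ge2SR$ for $m>l$.
So $(\sigma,l,z+d,w)$ is a label, and $|\log(1+d_m/z_m)|\le2|d_m|/z_m$.
Moreover, $w_m\ge T_l/16$ shows that $B(z)$ and $B(z+d)$ are at most $16M/Q^2<1$.
Minimality and \eqref{eq:taylor} thus yield
\begin{equation}\label{eq:variation}
B(z+d)-B(z)\le\sum_{m>l}\Big(d_my_m+\frac{d_m^2+2|d_m|}{z_m}\Big).
\end{equation}

\emph{Step 2: The point $z$ is close to $p$.}
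Let $m>l$ with $y_m\ne0$, and take $d=-\sgn(y_m)Re_m$.
This change does not affect $I(z)\cap\{1,\dots,m-1\}$, and hence not the terms of $B$ with index below $m$.
Each remaining term of $B(z)$ is at most $R^2/w_m\le8R^2/z_m$.
From \eqref{eq:variation} and $R\ge2$, we get
\[
-\frac{8MR^2}{z_m}\le-R|y_m|+\frac{2R^2}{z_m}.
\]
Consequently,
\begin{equation}\label{eq:y}
|y_m|\le\frac{10MR}{z_m}\le1\qquad(m>l),
\end{equation}
and $|p_m-z_m|=z_m|e^{-y_m}-1|\le20MR$.
For $j\le l$, \eqref{eq:light} gives $p_j\le R$.
Altogether,
\begin{equation}\label{eq:close}
\|z-p\|_1\le20M^2R\le K_0.
\end{equation}

\emph{Step 3: Proof of \eqref{eq:signs}.}
Suppose that $g\in G$ satisfies $\ip g{p-\hat p}\le1$ and $\ip g{z-\hat p}>0$.
By \eqref{eq:close}, the latter number is at most $21M^2R$.
For each $i\in I(z)$, fix $h^i\in H_\sigma$ with $\last(h^i)=i$ and $\ip{h^i}{z-\hat p}=0$.

Let $h$ be the normalization of $g$.
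As long as $i=\last(h)$ belongs to $I(z)$, replace $h$ by the normalization of $h-h^i$.
Each normalization multiplies $\ip h{z-\hat p}$ by a nonzero factor of modulus at most $a$, and subtracting $h^i$ does not change it.
In particular, $h\ne h^i$ at every stage.
After at most $M-1$ replacements, we reach $h\in H_\sigma$ with
\[
m\coloneqq\last(h)\notin I(z),\qquad0<|\ip h{z-\hat p}|\le21M^2a^MR\le K_0.
\]
If $m\le l$, then $\ip hz=0$, which contradicts \eqref{eq:separated}.
Hence $m>l$.

We now make this relation exact as well.
Put $d_i=0$ for $i<m$ and $d_m=-\ip h{z-\hat p}$.
For $i=m+1,\dots,M$ in turn, put $d_i=-\sum_{j<i}h^i_jd_j$ if $i\in I(z)$, and $d_i=0$ otherwise.
Then $\|d\|_\infty\le a^M|d_m|\le SR$, and $z+d-\hat p$ is orthogonal to $h$ and to all $h^i$.
Thus $I(z+d)\supset I(z)\cup\{m\}$, and
\[
\nu_m(z+d)\ge\nu_m(z)+2^{M-m}\ge\nu_M(z)+1.
\]
The $m$-th term of $B$ therefore grows from at most $R^2/w_m$ to at least $Q^2R^2/w_m$, and no term decreases.
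For $i\ge m$, we have $z_i\ge w_i/8\ge w_m/8$.
So \eqref{eq:variation} and \eqref{eq:y} give
\[
\frac{(Q^2-1)R^2}{w_m}\le\sum_{i\ge m}\frac{10MSR^2+S^2R^2+2SR}{z_i}\le\frac{24MS^2R^2}{w_m}.
\]
This contradicts $Q=5MS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
We move $p^*$ slightly to achieve \eqref{eq:separated} at a suitable scale.
Since $H$ is finite, there is $D\ge1$ such that for every $H_0\subset H$, the orthogonal projection onto $H_0^\perp$ moves any point $x$ by at most $D\max_{h\in H_0}|\ip hx|$ in the $\ell^1$ norm.
Here an empty maximum is zero.

Let $\Theta=aD+K_0(D+1)$.
Among the $|H|+1$ values $s=\eta,\Theta\eta,\dots,\Theta^{|H|}\eta$, there is one for which $(s,\Theta s]$ contains none of the numbers $|\ip h{p^*}|$, $h\in H$.
Let $H_0=\{h\in H:|\ip h{p^*}|\le s\}$, let $\hat p$ be the orthogonal projection of $p^*$ onto $H_0^\perp$, and put $\omega=(D+1)s$.
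Then $\|\hat p-p^*\|_1\le Ds$, and
\[
|\ip h{\hat p}|>\Theta s-aDs=K_0\omega\qquad\text{for }h\in H\setminus H_0.
\]
As $e_j\in H$, we have $\hat p_j=0$ or $p^*_j>\Theta s\ge Ds$ for each $j$.
Hence $0\le\hat p\le2p^*$.

Lemma~\ref{lem:core} applies to $\hat p/\omega$ and yields $\Phi$ and points $z(\cdot)$.
Define
\[
\Psi(p)=\omega\Phi(p/\omega),\qquad v(p)=\omega z(p/\omega)-\hat p,\qquad K=(K_0+2)(D+1)\Theta^{|H|},
\]
so that $(K_0+2)\omega\le K\eta$.
Property (ii) is \eqref{eq:subgrad}, and (iii) holds because $\|v(p)-(p-p^*)\|_1\le K_0\omega+Ds$.
If $\ip g{p-p^*}\le\eta$, then $\ip g{p-\hat p}\le\eta+Ds\le\omega$, so that (iv) follows from \eqref{eq:signs}.

For (i), we have $0\le\Psi\le\KL(\hat p,\cdot)+K_0\omega$.
If $p_j^*>0$, then $y=\log(p_j^*/p_j)$ satisfies $|y|\le y+e^{-y}=1+\kl(p_j^*,p_j)/p_j^*$.
With \eqref{eq:taylor} and $|\hat p_j-p_j^*|\le p_j^*$, this gives
\[
\kl(\hat p_j,p_j)\le2\kl(p_j^*,p_j)+2|\hat p_j-p_j^*|.
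\]
This is also true if $p_j^*=0$.
Summing over $j$ proves (i).
\end{proof}

\subsection{Descent Along Both Kinds of Steps}

We apply Proposition~\ref{prop:lyap} to the set $G$ consisting of
\begin{itemize}
\item the vectors $\pm e_j$, and the rows of all $A^k$ together with their negatives,
\item for each $k$ and each closed orthant $O$, finitely many generators of the polyhedral cone $U_k\cap O$, scaled to have the form $(A^k)^\T\lambda$ with $\|\lambda\|_\infty\le1$.
\end{itemize}
Then $G\subset[-1,1]^M$.
Let $\alpha$ be the smallest modulus of a nonzero entry of a vector in $G$, and put $\gamma=\alpha/(4\max\{M,m_1,\dots,m_n\})$.
The constants $K$ and $\gamma$ depend only on the matrices.

\begin{lemma}\label{lem:descent}
Let $\Psi$ belong to $p^*$ and $\eta>0$.
Every step of a positive run with $\eta_t\le\eta$ satisfies
\[
\Psi(p^{(t-1)})-\Psi(p^{(t)})\ge\big(\gamma\rho_t-(K+1)\eta\big)_+^2.
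\]
\end{lemma}
\begin{proof}
Suppose that $y=x\odot\exp(\sum_ia_ig^i)$ with $a_i>0$, $g^i\in G$ and $\ip{g^i}{y-p^*}\le\eta$ for all $i$.
Then Proposition~\ref{prop:lyap}(ii)--(iv) at the point $y$ give
\begin{equation}\label{eq:move}
\Psi(x)-\Psi(y)\ge-\sum_ia_i\ip{g^i}{v(y)}\ge\sum_ia_i\big(\ip{g^i}{p^*-y}-K\eta\big)_+.
\end{equation}
We split the step into moves of this kind.
Write $p,p',A,\beta,b,\rho$ for the quantities belonging to the step.
If $\rho=0$, then $p'=p$, so let $\rho>0$.
We will use that $|\log x-\log y|\ge|x-y|$ for $x,y\in(0,1]$.

\emph{GIS step.}
Let $\lambda_i=\log(\beta_i/(Ap)_i)$, and let $g^i$ be the $i$-th row of $A$ multiplied by $\sgn(\lambda_i)$.
Let $\lambda^\tau$ be the entrywise truncation of $\lambda$ to $[-\tau,\tau]$.
The path $x(\tau)=p\odot\exp(A^\T\lambda^\tau)$, $0\le\tau\le\|\lambda\|_\infty$, leads from $p$ to $p'$.
Since the columns of $A$ sum to one,
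\begin{equation}\label{eq:sandwich}
e^{-\tau}Ap\le Ax(\tau)\le e^\tau Ap.
\end{equation}
Choose $i_0$ with $\delta\coloneqq|\beta_{i_0}-(Ap)_{i_0}|\ge\rho/m_{k_t}$.
Then $\delta\le1$ and $|\lambda_{i_0}|\ge\delta$.
Divide the parameter interval at the points $|\lambda_i|$ and at $\delta/4$.
On a resulting piece $[\tau,\tau']$,
\[
\log x(\tau')-\log x(\tau)=(\tau'-\tau)\sum_{i:|\lambda_i|\ge\tau'}g^i.
\]
For each $i$ in this sum, \eqref{eq:sandwich} shows that $\sgn(\lambda_i)(Ax(\tau')-\beta)_i\le0$, and hence $\ip{g^i}{x(\tau')-p^*}\le|\beta_i-b_i|\le\eta$.
So \eqref{eq:move} applies to every piece.
If $\tau'\le\delta/4$, then $|(Ax(\tau')-Ap)_{i_0}|\le e^{\tau'}-1\le\delta/2$, which gives $\ip{g^{i_0}}{p^*-x(\tau')}\ge\delta/2-\eta$.
Summing over the pieces, we obtain
\[
\Psi(p)-\Psi(p')\ge\frac\delta4\Big(\frac\delta2-(K+1)\eta\Big)_+.
\]
The claim follows from $\delta/4\ge\gamma\rho$.

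\emph{Projection step.}
The vector $u=\log p'-\log p$ lies in $U_{k_t}\cap O$ for some closed orthant $O$.
Write $u=\sum_ia_ig^i$ with $a_i>0$ and generators $g^i\in G$ of this cone, and put $x(\tau)=p\odot\exp(\tau u)$, $0\le\tau\le1$.
Since $Ap'=\beta$, the scaling of the generators gives $|\ip{g^i}{p'-p^*}|\le\eta$.
Both $g^i$ and $p'-x(\tau)$ lie in $O$, so that
\begin{equation}\label{eq:conformal}
\ip{g^i}{p^*-x(\tau)}\ge\sum_j|g^i_j|\,|p'_j-x_j(\tau)|-\eta.
\end{equation}
Thus \eqref{eq:move} applies to every piece of this path.
As $\|p'-p\|_1\ge\rho$, there is $j$ with $\delta\coloneqq|p'_j-p_j|\ge\rho/M$.
Choose $\tau$ with $x_j(\tau)=(p_j+p'_j)/2$.
Then
\[
\sum_{i:g^i_j\ne0}\tau a_i\ge\tau|u_j|\ge\frac\delta2,
\]
and for the indices in this sum, the right hand side of \eqref{eq:conformal} is at least $\alpha\delta/2-\eta$.
Applying \eqref{eq:move} on $[0,\tau]$ and on $[\tau,1]$ yields
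\[
\Psi(p)-\Psi(p')\ge\frac\delta2\Big(\frac{\alpha\delta}2-(K+1)\eta\Big)_+.
\]
The claim follows from $\delta/2\ge\alpha\delta/2\ge\gamma\rho$.
\end{proof}

\subsection{Convergence and Stability}

We can now prove the error bound.
The case $s=0$ contains \eqref{eq:intro}.
The first entry of the minimum says in addition that an accuracy, once reached, is never lost by more than a constant factor and the data error.

\begin{theorem}\label{thm:main}
There is a constant $\Gamma\ge1$, depending only on $A^1,\dots,A^n$, such that the following holds for every positive $q\in\Delta_M$, all consistent $b^1,\dots,b^n$ and every run.
If $0\le s\le t$, if $\eta\ge0$ satisfies $\eta_r\le\eta$ for $s<r\le t$, and if $(s,t]$ contains $N$ disjoint sweeps, then
\begin{equation}\label{eq:main}
\|p^{(t)}-p^*\|_1\le\Gamma\bigg(\eta+\min\bigg\{\|p^{(s)}-p^*\|_1,\ \sqrt{\frac{\KL(p^*,p^{(s)})+\eta}{N}}\bigg\}\bigg).
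\end{equation}
For $N=0$, the second entry of the minimum is omitted.
\end{theorem}
\begin{proof}
The function $\KL(p^*,\cdot)\colon\R^M_{\ge0}\to[0,\infty]$ is continuous.
By Lemma~\ref{lem:positive}, and after increasing $\eta$ by an arbitrarily small amount, we may therefore assume that the run is positive and that $\eta>0$.

We first show that
\begin{equation}\label{eq:trap}
\|p^{(t)}-p^*\|_1\le K\big(\eta+\|p^{(s)}-p^*\|_1\big).
\end{equation}
Apply Proposition~\ref{prop:lyap} with the tolerance $\eta'=\eta+\|p^{(s)}-p^*\|_1$.
Property (iv) for $g=\pm e_j$ gives $v(p^{(s)})=0$, so that $p^{(s)}$ minimizes $\Psi$ by (ii).
By Lemma~\ref{lem:descent}, $p\coloneqq p^{(t)}$ minimizes $\Psi$ as well.
Let $u=\sgn(p-p^*)$ and $x=p\odot\exp(-\tau u)$ with $\tau>0$.
By (ii) and (iii),
\[
0\ge\Psi(p)-\Psi(x)\ge\tau\ip{v(x)}u\ge\tau\big(\ip{x-p^*}u-K\eta'\big).
\]
Dividing by $\tau$ and letting $\tau\to0$ proves \eqref{eq:trap}.

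Now let $N\ge1$, and apply Proposition~\ref{prop:lyap} with the tolerance $\eta$.
During $(s,t]$, the function $\Psi$ never increases, and by (i) its total decrease is at most $V=2\KL(p^*,p^{(s)})+K\eta$.
In one of the $N$ sweeps, say $(s',t']$, it decreases by at most $V/N$.
By Lemma~\ref{lem:descent}, all steps of this sweep satisfy $\gamma\rho_r\le(K+1)\eta+\sqrt{V/N}$.
Lemma~\ref{lem:sweep} gives
\[
\|p^{(t')}-p^*\|_1\le L\eta+\frac L\gamma\Big((K+1)\eta+\sqrt{V/N}\Big).
\]
Finally, \eqref{eq:trap} with $t'$ in place of $s$ transfers this bound to time $t$.
Since $V\le(K+1)(\KL(p^*,p^{(s)})+\eta)$, both parts of \eqref{eq:main} hold with $\Gamma=K(1+L+L(K+1)/\gamma)$.
\end{proof}

\begin{corollary}\label{cor:limit}
Consider an infinite run in which every index occurs infinitely often.
\begin{enumerate}[(i)]
\item If $p^*\ll p^{(t)}$ for all $t$, as is the case for positive runs and for exact data, then
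\[
\limsup_{t\to\infty}\|p^{(t)}-p^*\|_1\le\Gamma\limsup_{t\to\infty}\eta_t.
\]
In particular, $\eta_t\to0$ implies $p^{(t)}\to p^*$.
\item Suppose that $\beta^{(t)}=\bar b^{k_t}$ for fixed, possibly inconsistent data $\bar b^1,\dots,\bar b^n$, and let
$\eta^*=\min_{p\in\Delta_M}\max_k\|A^kp-\bar b^k\|_1$.
Then
\[
\limsup_{t\to\infty}\max_k\|A^kp^{(t)}-\bar b^k\|_1\le(\Gamma+1)\eta^*,
\]
and any two cluster points of the run have $\ell^1$ distance at most $2\Gamma\eta^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), note that $\KL(p^*,p^{(s)})<\infty$, and let first $t\to\infty$ and then $s\to\infty$ in \eqref{eq:main}.
For (ii), let $\bar p$ attain $\eta^*$, and choose the reference $b^k=A^k\bar p$.
Then \eqref{eq:main} with $s=0$ gives $\limsup_t\|p^{(t)}-p^*\|_1\le\Gamma\eta^*$, which implies both claims.
\end{proof}

Restarting \eqref{eq:main} improves the dependence on $N$.
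As in the local analysis of the Sinkhorn algorithm in \cite{W26}, the point is to bound $\KL$ linearly by an $\ell^1$ error.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $N\ge1$, and let $\Lambda\ge1$ satisfy $p^*\le e^\Lambda p^{(r)}$ for $s\le r\le t$.
Then
\[
\|p^{(t)}-p^*\|_1\le8\Gamma\eta+\frac{128\Gamma^2\Lambda}N.
\]
\end{corollary}
\begin{proof}
We have $\kl(x,y)\le y-x$ for $y\ge x$, and $\kl(x,y)\le(x-y)\log(x/y)$ for $0<y<x$.
Hence $\KL(p^*,p^{(r)})\le\Lambda\|p^{(r)}-p^*\|_1$ for $s\le r\le t$.

Put $\delta_i=2^{1-i}$, and note that all errors are at most $\delta_0$.
Suppose that the error is at most $\delta_i$ at some time, where $\delta_i\ge4\Gamma\eta$.
After $N_i=\lceil32\Gamma^2\Lambda/\delta_i\rceil$ further sweeps, \eqref{eq:main} bounds all errors up to time $t$ by
\[
\Gamma\eta+\Gamma\sqrt{2\Lambda\delta_i/N_i}\le\delta_{i+1}.
\]
Since $N_0+\dots+N_{i-1}\le64\Gamma^2\Lambda/\delta_i$, the error at time $t$ is at most $\delta_i$ whenever $\delta_i\ge\theta\coloneqq\max\{4\Gamma\eta,64\Gamma^2\Lambda/N\}$.
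It is therefore at most $2\theta$.
\end{proof}

Let $p^*_{\min}$ be the smallest positive entry of $p^*$.
If all data errors are at most $p^*_{\min}/(4\Gamma)$, then \eqref{eq:intro} shows that $p^{(r)}\ge p^*/2$ after finitely many sweeps.
From then on, Corollary~\ref{cor:rate} applies with $\Lambda=1$.

\begin{remark}\label{rem:sharp}
\normalfont
The following features of these bounds cannot be improved.
\begin{enumerate}[(i)]
\item \emph{The order in $\eta$ and the dependence on the matrices.}
A run with fixed consistent data $\bar b^k$ converges to the corresponding solution $\bar p$, and $\|\bar p-p^*\|_1\ge\max_k\|\bar b^k-b^k\|_1$.
For the single $2\times2$ matrix with diagonal entries $\frac12+\theta$ and off-diagonal entries $\frac12-\theta$, the ratio of the two sides is $1/(2\theta)$.
\item \emph{The order $1/N$ in Corollary~\ref{cor:rate}.}
Consider the well-known example of scaling an upper triangular $2\times2$ matrix, so that $M=3$, with uniform $q$ and marginals $(\frac12,\frac12)$.
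Alternating row and column scalings give $p^{(t)}_{12}=1/(2t+2)$ for $t\ge1$, while $p^*_{12}=0$.
\item \emph{The use of $\ell^1$ instead of $\KL$.}
In the same example, take the reference row sums $(\frac12+\theta,\frac12-\theta)$ with a small $\theta>0$, so that $p^*_{12}=\theta$.
Run the algorithm with the row sums $(\frac12-\theta,\frac12+\theta)$.
After the first row scaling, each cycle multiplies $p^{(t)}_{12}$ by at most $1/(1+2\theta)$.
Thus $\KL(p^*,p^{(t)})\to\infty$, although $\eta=4\theta$.
\end{enumerate}
\end{remark}

\section{Applications in Optimal Transport}\label{sec:appl}

For a cost $c\in\R^M$ and a regularization parameter $\eps>0$, let $q$ be the normalization of $\exp(-c/\eps)$.
Then
\begin{equation}\label{eq:gibbs}
\KL(p^*,q)\le\max_j\log\frac1{q_j}\le\frac{\max c-\min c}\eps+\log M.
\end{equation}
Thus $c$ and $\eps$ affect how long the algorithm needs, but not the accuracy $\Gamma\eta$ that it eventually guarantees.

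\subsection{Martingale Optimal Transport Without Convex Order}

Let $x_1<\dots<x_m$ be a grid with $m\ge3$, and put $\xi_j=(x_j-x_1)/(x_m-x_1)$.
For $\mu,\nu\in\Delta_m$, a martingale plan $\pi\in\R^{m\times m}_{\ge0}$ is described by three blocks of constraints: the column sums are $\nu$, the row sums are $\mu$, and
\begin{equation}\label{eq:mart}
\sum_j\pi_{ij}\xi_j=\mu_i\xi_i,\qquad\sum_j\pi_{ij}(1-\xi_j)=\mu_i(1-\xi_i),\qquad i=1,\dots,m.
\end{equation}
One cycle of \cite[Alg.~3]{LS23} amounts to a column scaling, a GIS step for \eqref{eq:mart} and a row scaling.
A feasible plan exists exactly if $\mu$ and $\nu$ are in convex order \cite{St65}.
The steps, however, are defined for all positive $\mu$ and $\nu$, since $\pi_{11}$, $\pi_{mm}$ and the rows $2,\dots,m-1$ stay positive.

\begin{proposition}
There is $\Gamma$, depending only on the grid, with the following property.
Let $\mu^\circ,\nu^\circ\in\Delta_m$ be in convex order, and let $\pi^*$ be their regularized martingale OT plan for $c$ and $\eps$.
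Let $\pi^N$ be the result of $N\ge1$ cycles with arbitrary positive $\mu,\nu\in\Delta_m$.
Then
\[
\|\pi^N-\pi^*\|_1\le\Gamma\bigg(\max\{\|\mu-\mu^\circ\|_1,\|\nu-\nu^\circ\|_1\}+\sqrt{\frac{(\max c-\min c)/\eps+2\log m+2}{N}}\bigg).
\]
\end{proposition}
\begin{proof}
The three matrices have column sums one and depend only on the grid.
The right hand sides of \eqref{eq:mart} for $\mu$ and $\mu^\circ$ have $\ell^1$ distance $\|\mu-\mu^\circ\|_1$.
Now apply Theorem~\ref{thm:main} with $s=0$, together with \eqref{eq:gibbs}, $M=m^2$ and $\eta\le2$.
\end{proof}

\subsection{Multi-Marginal Transport with Sampled Marginals}

Let $p$ be a measure on a finite product space, and let $A^kp$ be any of its marginals, which may overlap.
Both kinds of steps then reduce to the usual scaling.
Suppose that the consistent marginals $b^k$ are observed only through independent samples, which keep arriving while the algorithm runs.
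In each step, we use the current empirical distribution, with one added to every count before normalizing.
For overlapping marginals, these estimates are in general inconsistent with each other.

The run is positive, and $\eta_t\to0$ almost surely if all sample sizes tend to infinity.
By Corollary~\ref{cor:limit}(i), $p^{(t)}\to p^*$ almost surely, provided that each marginal is scaled infinitely often.
This needs no decreasing step sizes and no condition on how fast the samples arrive.

\section{Conclusion}\label{sec:concl}

The mixture of information projections and GIS steps from \cite{LS23} satisfies an error bound for every order of the constraints and for arbitrary perturbations of the right hand sides.
Its sensitivity to these perturbations is linear and is controlled by the constraint matrices alone.
Several questions remain open.
\begin{itemize}
\item The constant $\Gamma$ from our proof is far too large for numerical use. It would be useful to know its true size for marginal and martingale constraints.
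\item We do not know whether the term $N^{-1/2}$ in Theorem~\ref{thm:main} can be replaced by $1/N$ without the hypothesis of Corollary~\ref{cor:rate}.
\item Our errors concern the right hand sides and the accuracy of the projections. Errors in the matrices are not covered.
\item The construction of $\Psi$ uses that the support is finite, so continuous problems would require a different argument.
\end{itemize}

\end{document}
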